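# THREE MINIMAX RATES FOR FEATURES OF A GAUSSIAN CONDITIONAL COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract:* A scalar feature of a conditional covariance matrix, such as a correlation, can be much smoother than the matrix itself. We ask how accurately it can then be estimated from normal data of fixed dimension. Let the mean, the matrix and the feature have known Hölder smoothness $\gamma$, $\alpha$ and $\beta\ge\alpha$ in $q$ covariates. Suppose that the feature is analytic with nonvanishing gradient, and that the matrix ranges over a compact set that has interior points and avoids an exceptional null set. On a regular grid, the pointwise minimax rate is then $n^{-\beta/(2\beta+q)}+n^{-\kappa\alpha/q}+n^{-2\gamma/q}$. The order $\kappa$ depends only on the feature, and it always equals $2$, $3$ or $\infty$. A curvature criterion decides which. Correlations, partial correlations, Cholesky entries and simple eigenvalues have infinite order, whereas the multiple correlation on two or more regressors has order two. For random designs with density bounded above and below, we determine exactly when the rate $n^{-\beta/(2\beta+q)}$ is attainable.

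*Key words and phrases:* Conditional correlation, higher-order orthogonality, minimax rate, nonparametric covariance model, Weyl tensor.

## 1. Introduction

A covariance matrix that varies with a covariate is usually reported through its features: correlations, regression coefficients, eigenvalues, and measures of explained variation. Yin, Geng, Li and Wang (2010) introduced the nonparametric covariance model $\mathrm{Cov}(X|U)=\Sigma(U)$ and used it to estimate conditional correlations. For twice differentiable functions, they showed that an unknown mean costs nothing asymptotically. They also noted that the components of $\Sigma$ may differ in smoothness, and they raised the problem of giving each its own bandwidth without losing positive definiteness or depending on the order of the variables. Chen and Leng (2015) later obtained separate bandwidths through a modified Cholesky decomposition. Behind this problem lies a more basic one. If a feature is smooth and the rest of the matrix is rough, can any method estimate the feature at the rate of its own smoothness?

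The known minimax theory concerns the effect of a rough *mean* on a scalar variance. For grid designs, Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) found the rate $n^{-\beta/(2\beta+q)}+n^{-2\gamma/q}$. Shen, Gao, Witten and Han (2020) treated univariate random designs, and Aronow and Lopatto (2026) treated a constant variance under multivariate random designs. For matrices there is a second nuisance, the rough motion of $\Sigma(u)$ along the level sets of the feature. We know of no earlier determination of its effect.

We determine this effect for normal data and every analytic feature with nonvanishing gradient, away from a null set of matrices. On a grid it adds exactly $n^{-\kappa\alpha/q}$ to the minimax rate. Under random design, the same number $\kappa$ decides whether there is any loss. Although its definition allows any integer from two upward, only $2$, $3$ and $\infty$ occur. The classification separates closely related quantities. Every partial correlation and every Cholesky entry has infinite order, so its rate does not depend on $\alpha>0$. The multiple correlation has order two in dimension at least three, and so has a diagonal entry of $\log\Sigma$ in dimension at least four.

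Several of our tools are borrowed. Estimating functions that are orthogonal to a nuisance parameter to high order were developed by Small and McLeish (1989), Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024, 2026). Estimating a Taylor expansion from independent observations is standard in functional estimation (Nemirovski (2000), and Robins, Li, Tchetgen and van der Vaart (2008)). Aronow and Lopatto (2026) also use interpolation within well-populated cells. Our lower bound extends the moment matching of Wang et al. (2008) from the heat equation to a general evolution equation, and it uses flat-topped perturbations as in Shen et al. (2020). The curvature criterion is patterned on the Weyl–Schouten theorem of conformal geometry (see Besse (1987)).

Section 2 presents the estimator, the rates and the classification. Section 3 computes the order of common features, and Section 4 discusses limitations. The proofs are in the Appendix.

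## 2. Features of the Nonparametric Covariance Model

### 2.1. The model and estimator

We observe $(X_i,U_i)\in\mathbb R^p\times[0,1]^q$, $i=1,\dots,n$, with $p$ and $q$ fixed. Given the $U_i$, the $X_i$ are independent $N\{m(U_i),\Sigma(U_i)\}$. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\mathrm{tr}(AB)$, and write $a\odot b=(ab^\top+ba^\top)/2$.

A *feature* is a real analytic function $g$ on a connected open set $O$ of positive definite matrices, whose gradient $G=\nabla g$ never vanishes. The target is $\theta(u)=g\{\Sigma(u)\}$. The functions $m$, $\Sigma$ and $\theta$ have smoothness $\gamma$, $\alpha$ and $\beta$. We assume that $|m|\le L$ and that $\Sigma$ takes values in a compact set $K\subset O$.

Let $E_\Sigma$ denote expectation under $N(0,\Sigma)$. For $k\ge2$, an even polynomial $\psi$ on $\mathbb R^p$ is a *$k$-score at $S$* if $F(\Sigma)=E_\Sigma\psi$ satisfies

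$$F(S)=0,\qquad \nabla F(S)=G(S),\qquad F(\Sigma)=O(|\Sigma-S|^k)\ \text{ as }\Sigma\to S\text{ with }g(\Sigma)=g(S).\tag{2.1}$$

The polynomial $\langle G(S),xx^\top-S\rangle$ is always a 2-score. The *order* of $g$ is

$$\kappa=\sup\{k:\ \text{a $k$-score exists at almost every }S\in O\}.$$

Take $k=\kappa$ if $\kappa<\infty$, and $k=\max\{2,\lceil q/(2\alpha)\rceil\}$ otherwise. Let $\psi(\cdot\,;S)$ be a smooth family of $k$-scores. For $t$ near $g(S)$, let $\Pi_tS$ be the point $S+sG(S)$, with $s$ small, at which $g=t$. For $\eta'=(m',\Sigma')$, put

$$\Psi(x;t,\eta')=\psi(x-m';\Pi_t\Sigma').$$

We would like to evaluate $\Psi$ at $\eta(u)=(m(u),\Sigma(u))$. A pilot estimate is too inaccurate for this, so we correct it with neighboring observations.

*Stencils.* A stencil of a cube is a set with one point in each of its $M^q$ congruent subcubes. Fix $M$ so large that the maximum modulus on the cube of any polynomial of degree at most $\max(\beta,\gamma)$ is at most twice that on any stencil. By duality, each point $v$ of the cube has weights $w_i(v)$ on the stencil that reproduce these polynomials at $v$ and satisfy $\sum_i|w_i(v)|\le2$.

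*Cells and windows.* Divide $[0,1]^q$ into windows of side $h\asymp n^{-1/(2\beta+q)}$. Put $\rho=h^{\min(\alpha,\gamma)/2}$, and fix $N$ such that $\rho^N\le n^{-1/2}$ for large $n$. Divide the $M^q$ subcubes of each window into cells of side $\delta$, where $n\delta^q$ tends to a large constant. A cell is *full* if it contains $(N+1)(3N+1)$ disjoint stencils of design points. In each full cell, assign $3N+1$ stencils to each of the rounds $0,\dots,N$. If fewer than a quarter of the cells in some subcube of some window are full, set the estimator to zero.

*Replicates.* In each round, a full cell supplies one observation $(X,v)$ from one stencil, and $N$ triples of further stencils. Let $\hat m_1,\hat m_2,\hat m_3$ be the fits $\sum_iw_i(\cdot)X_i$ from the stencils of a triple. Define

$$Z=\Big(\hat m_1(v),\ \sum_iw_i(v)\{X_i-\hat m_2(U_i)\}\odot\{X_i-\hat m_3(U_i)\}\Big),\tag{2.2}$$

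where the sum runs over the first stencil. This gives independent estimates $Z_1,\dots,Z_N$ of $\eta(v)$.

*Smoothing.* In each round, the points $v$ of the full cells $Q$ in a window contain of order $nh^q$ disjoint stencils of that window. Averaging their weights gives weights $W_Q(u)$ that reproduce the same polynomials at each $u$ in the window. They satisfy $\sum_Q|W_Q(u)|\le2$ and $\sum_QW_Q^2(u)\lesssim(nh^q)^{-1}$.

*Rounds.* In round 0, let $\tilde\eta(u)=(\tilde m(u),\tilde\Sigma(u))$ be a nearest point of $\{|m|\le L\}\times K$ to $\sum_QW_Q(u)Z_{Q,1}$, and put $\hat\theta_0=g(\tilde\Sigma)$. In round $j\ge1$, for each full cell, let $t$ be the point of $[\hat\theta_0(v)-\rho,\hat\theta_0(v)+\rho]$ nearest to $\hat\theta_{j-1}(v)$. With $D$ denoting differentiation in $\eta'$, set

$$Y_Q=t+\sum_{i=0}^N\frac1{i!\binom Ni}\sum_{l_1<\dots<l_i}D^i\Psi\{X;t,\tilde\eta(v)\}\big[Z_{l_1}-\tilde\eta(v),\dots,Z_{l_i}-\tilde\eta(v)\big]\tag{2.3}$$

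and $\hat\theta_j(u)=\sum_QW_Q(u)Y_Q$. The estimator is $\hat\theta=\hat\theta_N$.

### 2.2. Theoretical properties

Let $H(s)$ be the class of functions on $[0,1]^q$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L>0$.

**Regularity conditions**

(C1) (The mean) $m\in H(\gamma)$ with $\gamma>0$, and $|m|\le L$.

(C2) (The matrix and the feature) $\Sigma\in H(\alpha)$ takes values in $K$, and $\theta\in H(\beta)$, where $\beta\ge\alpha>0$.

(C3) (The range) $K$ is compact with nonempty interior. On a neighborhood of $K$ there are $k$-scores of bounded degree whose coefficients are smooth in $S$, with $k$ as in Section 2.1.

(C4) (The design) Either (a) $n^{1/q}$ is an integer and the $U_i$ are the centers of the $n$ congruent subcubes of $[0,1]^q$, or (b) the $U_i$ are independent with a common density bounded away from zero and infinity.

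By Lemma 2 below, the scores in (C3) exist whenever $K$ avoids a closed null set that depends on $g$ and $k$. No set has to be avoided when $\kappa=2$, or in any example of Section 3.

Fix $u_0\in[0,1]^q$, and define

$$R_n=\inf_{\check\theta}\sup_{m,\Sigma}\big[E\{\check\theta-\theta(u_0)\}^2\big]^{1/2},$$

where the supremum is over (C1) and (C2). Write $\beta_*=\beta/(2\beta+q)$ and $n^{-\infty}=0$.

**Theorem 1.** *Under* (C1)–(C3) *and* (C4a), *as $n\to\infty$,*

$$R_n\asymp n^{-\beta_*}+n^{-\kappa\alpha/q}+n^{-2\gamma/q}.\tag{2.4}$$

*The estimator $\hat\theta$ attains this rate uniformly in $u_0$.*

The first term is the rate for a directly observed regression function of smoothness $\beta$. The third is the known price of the mean. The second is the price of the rest of the matrix.

**Theorem 2.** *Under* (C1)–(C3) *and* (C4b), *the root mean squared error of $\hat\theta$ is at most a constant times the right side of* (2.4). *Moreover, $R_n\asymp n^{-\beta_*}$ if and only if*

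$$\min(\kappa\alpha,\,2\gamma)\ge q\beta_*.\tag{2.5}$$

*If* (2.5) *fails, then $R_n\gtrsim n^{-\beta_*+\zeta}$ for some $\zeta>0$, even when the design density is known.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 2.3. The order of a feature

For $a,c\in\mathbb R^p$, let $\partial_{ac}$ be the derivative in the direction $a\odot c$, and write $A(a,c)=a^\top Ac$. For a function $F$ on $\mathbb S$ and for $A,B\in\mathbb S$, define

$$\mathcal RF(a,b;c,d)=(\partial_{ac}\partial_{bd}-\partial_{ad}\partial_{bc})F,$$

$$(A\wedge B)(a,b;c,d)=A(a,c)B(b,d)+A(b,d)B(a,c)-A(a,d)B(b,c)-A(b,c)B(a,d).$$

Both forms are antisymmetric in $(a,b)$, antisymmetric in $(c,d)$, and symmetric under exchange of the two pairs. The second is the Kulkarni–Nomizu product. At each point of $O$, consider the linear equation

$$\mathcal Rg+G\wedge B=0\tag{2.6}$$

for $B\in\mathbb S$. Let $r$ be the largest rank of $G$ on $O$. It is attained on an open set $O'$ with null complement. On $O'$, put

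$$\mathcal D=\{\Delta\in\mathbb S:\langle G,\Delta\rangle=0\}\ \text{ if }r\ge3,\qquad \mathcal D=\{\Delta\in\mathbb S:G\Delta G=0\}\ \text{ if }r=2.$$

**Theorem 3.** *Every feature has order $2$, $3$ or $\infty$. More precisely, the following hold.*

(a) *If $r=1$, then $\kappa=\infty$.*

(b) *If $r\ge2$ and* (2.6) *has no solution at some point of $O'$, then $\kappa=2$.*

(c) *If $r\ge2$ and* (2.6) *is solvable throughout $O'$, then the distribution $\mathcal D$ is integrable, and the one-form $\omega(\Delta)=\langle B,\Delta\rangle$ on its leaves does not depend on the choice of $B$. If $\omega$ is closed on every leaf, then $\kappa=\infty$. Otherwise $\kappa=3$.*

The proof is in Appendix D. In particular, a feature with 4-scores almost everywhere has scores of all orders, so three derivatives of $g$ determine the rate in (2.4).

**Remark 1.** If $G$ is invertible and $p\ge4$, solvability of (2.6) means that the algebraic curvature tensor $\mathcal Rg$ has zero Weyl part with respect to $G$. The matrix $-B$ then plays the role of the Schouten tensor.

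## 3. Examples

For disjoint index sets $I$ and $J$, with $J$ possibly empty, write $\Sigma_{I\cdot J}=\Sigma_{II}-\Sigma_{IJ}\Sigma_{JJ}^{-1}\Sigma_{JI}$.

**Theorem 4.** *For each of the following features,* (C3) *holds for every compact $K\subset O$ with nonempty interior.*

(a) *Any feature $g_0(\Sigma_{I\cdot J})$ with $|I|\le2$ has infinite order. So have the determinant and any eigenvalue that is simple on $O$.*

(b) *For $p\ge3$, the squared multiple correlation $R^2$ of the first variable on the others, on the set where it is positive, has order $2$.*

(c) *The feature $\mathrm{tr}\,\Sigma^2$ has order $3$ if $p=3$, and order $2$ if $p\ge4$.*

(d) *For $p\ge4$, the entry $(\log\Sigma)_{11}$ has order $2$.*

The proof is in Appendix E. Part (a) covers every feature when $p\le2$. For any $p$, it covers covariances, correlations, partial correlations, regression coefficients and entries of $\Sigma^{-1}$. It also covers the entries of the ordinary and modified Cholesky factors in any order of the variables. By (d), the logarithmic parametrization of Chiu, Leonard and Tsui (1996) does not share this property.

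Table 3.1 illustrates the differences. In its setting, a general function of smoothness $\alpha$ can be estimated only at the rate $n^{-1/12}$.

Table 3.1. Minimax rates on a grid for $q=1$, $\beta=\gamma=2$ and $\alpha=1/10$.

| Feature | $\kappa$ | Rate |
|---|---|---|
| Partial correlation, Cholesky entry, simple eigenvalue | $\infty$ | $n^{-2/5}$ |
| $\mathrm{tr}\,\Sigma^2$ with $p=3$ | 3 | $n^{-3/10}$ |
| $R^2$ with $p\ge3$; $(\log\Sigma)_{11}$ with $p\ge4$ | 2 | $n^{-1/5}$ |

**Remark 2.** Suppose finitely many features $g_j$ satisfy the conditions on the same $K$, with estimates $\hat\theta_j$ and rates $r_j$ given by (2.4). Let $\hat\Sigma(u)$ minimize $\max_j|g_j(S)-\hat\theta_j(u)|/r_j$ over $S\in K$. Comparison with $S=\Sigma(u)$ gives $|g_j(\hat\Sigma)-\theta_j|\le2r_j\max_l|\hat\theta_l-\theta_l|/r_l$. Thus the separately smoothed estimates can be merged into one positive definite matrix with no loss in rate.

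## 4. Concluding Remarks

The results assume normality, fixed dimensions and known smoothness. The estimator is designed to establish the rate. It splits the sample many times, and we make no claim about its constants or its finite-sample behavior.

Under random design we have found the threshold (2.5), but not the exact rate below it. Unusually close design points can be exploited there, as Shen et al. (2020) and Aronow and Lopatto (2026) show for a scalar variance. That rate, and adaptation to unknown smoothness, remain open.

## Appendix

### A. Estimable functions

Call a smooth function $F$ on an open subset of $\mathbb S$ *estimable* if $\mathcal RF=0$. The product rule reads

$$\mathcal R(F_1F_2)=F_1\mathcal RF_2+F_2\mathcal RF_1+\nabla F_1\wedge\nabla F_2.\tag{A.1}$$

Any smooth function of $z^\top\Sigma z$, with $z$ fixed, is estimable. The $N(0,\Sigma)$ density satisfies the heat equation $\partial_{ac}\varphi_\Sigma=\frac12(a^\top\nabla_x)(c^\top\nabla_x)\varphi_\Sigma$. Hence $\varphi_\Sigma(x)$ is estimable, and so is $E_\Sigma\psi$ for every polynomial $\psi$.

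**Lemma 1.** *Let $F$ be smooth near a positive definite $S$, with $\mathcal RF=O(|\Sigma-S|^{k-2})$. Its Taylor polynomial of degree $k-1$ at $S$ equals $E_\Sigma\psi$ for an even polynomial $\psi$ of degree at most $2k-2$, which depends smoothly on $S$ and the Taylor coefficients. In particular, if $F$ satisfies* (2.1), *then $\psi$ is a $k$-score.*

*Proof.* The Taylor polynomial $P$ satisfies $\mathcal RP=0$. Therefore $\partial_{a_1a_2}\cdots\partial_{a_{2i-1}a_{2i}}P(S)$ is symmetric in all $2i$ vectors. By the heat equation, the same derivative of $E_\Sigma\psi$ is $2^{-i}E_S\nabla^{2i}\psi[a_1,\dots,a_{2i}]$. The map $\psi\mapsto(E_S\nabla^{2i}\psi)_{i<k}$, from even polynomials of degree at most $2k-2$ to lists of symmetric tensors, is triangular with invertible diagonal. So all derivatives of order less than $k$ can be matched. Those of higher order vanish on both sides. ∎

A *chart* is an analytic coordinate system $(t,y)$ on a connected open subset of $O$ in which $t-g$ is constant. The letters $\mu$ and $\nu$ denote multi-indices.

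**Lemma 2.** *For each $k\ge2$ there is an open set $O_k\subset O$, with null complement, for which one of the following holds.*

(i) *There is a smooth family of $k$-scores of bounded degree on $O_k$.*

(ii) *No point of $O_k$ has a $k$-score. In a chart near each of its points there are smooth functions $d_\mu$ such that every estimable $F$ satisfies*

$$\partial_tF=\sum_{1\le|\mu|<k}d_\mu\,\partial_y^\mu F.\tag{A.2}$$

*Proof.* In a chart, (2.1) says that $\partial_y^\mu F(S)=0$ for $|\mu|<k$ and that $\partial_tF(S)=1$. By Lemma 1, it suffices to consider $\psi$ of degree at most $2k-2$. This is a finite linear system for $\psi$, whose matrix is analytic in $S$. It is solvable if and only if the row for $\partial_t$ lies outside the span of the other rows.

The ranks of the matrix with and without that row do not depend on the chart. By analyticity and connectedness, both are maximal on an open set $O_k$ with null complement. If the two maxima differ, the Moore–Penrose inverse gives smooth local solutions, and a partition of unity joins them. If they agree, it expresses the row for $\partial_t$ smoothly in terms of the others. By Lemma 1 this relation holds for all estimable $F$, and $F=1$ shows that $d_0=0$. ∎

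Thus (i) holds for $k\le\kappa$, and (ii) holds for $k>\kappa$.

### B. The upper bounds

If $n\delta^q$ is large enough, every cell is full under (C4a). Under (C4b), each cell is full with probability at least $1/2$. The indicators of being full are increasing functions of disjoint groups of multinomial counts. They are therefore negatively associated (Joag-Dev and Proschan (1983)), and Hoeffding's bound applies to their sums. The probability that the estimator is set to zero is at most $Cn\exp(-nh^q/C)$, which is negligible. From now on we condition on a design for which this does not happen.

Polynomial reproduction and the independence of the three stencils in (2.2) give

$$EZ_l=\eta(v)+e_l,\qquad e_l=\big(O(\delta^\gamma),\ O(\delta^\alpha+\delta^{2\gamma})\big).\tag{B.1}$$

Every moment of $Z_l$ is bounded. The Marcinkiewicz–Zygmund inequality shows that, for each $s\ge2$,

$$\|\tilde\eta(u)-\eta(u)\|_{L^s}\lesssim h^{\min(\alpha,\gamma)}+(nh^q)^{-1/2}\lesssim\rho^2.$$

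Hence the event $\mathcal E(v)=\{|\tilde\eta(v)-\eta(v)|\le\rho,\ |\hat\theta_0(v)-\theta(v)|\le\rho\}$ fails with probability $O(n^{-2})$, uniformly in $v$.

Fix a round $j\ge1$, and condition on the earlier rounds. The $Y_Q$ are then independent. They have uniformly bounded second moments, because $\tilde\eta(v)$ lies in a compact set and $|t-\hat\theta_0(v)|\le\rho$. Consider one cell, drop the argument $v$, and suppose that $\mathcal E$ holds. The definition of $t$ gives

$$|t-\theta|\le\min(2\rho,\ |\hat\theta_{j-1}-\theta|).$$

The smooth function $F(t,\eta')=E\Psi(X;t,\eta')$ has three properties.

1. $F(t,\eta)=\theta-t+O(|t-\theta|^2)$. This follows from the first two parts of (2.1) at $S=\Pi_t\Sigma$, since $|S-\Sigma|\lesssim|t-\theta|$.
2. $F\{\theta,(m,\Sigma')\}=O(|\Sigma'-\Sigma|^k)$. Indeed, $\Pi_\theta\Sigma'$ lies on the level set through $\Sigma$, within $O(|\Sigma'-\Sigma|)$ of $\Sigma$.
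3. $F$ is even in $m'-m$, because $\psi$ is even.

Let $P$ be a polynomial of degree at most $N$. The expression

$$\sum_{i=0}^N\frac1{i!\binom Ni}\sum_{l_1<\dots<l_i}D^iP(z_0)[z_{l_1}-z_0,\dots,z_{l_i}-z_0]$$

is the unique symmetric multi-affine function of $z_1,\dots,z_N$ that equals $P$ on the diagonal. It therefore does not depend on $z_0$. By independence, $EY_Q-t$ is this expression with $z_l=EZ_l$ and $z_0=\tilde\eta$, where $P$ is the Taylor polynomial of $F(t,\cdot)$ of degree $N$ at $\tilde\eta$. Move $z_0$ to $\eta$. Since $D^iP(\eta)=D^iF(t,\eta)+O(\rho^{N+1-i})$ and $|e_l|\lesssim\rho$,

$$EY_Q=t+F(t,\eta)+\sum_{i=1}^N\frac1{i!\binom Ni}\sum_{l_1<\dots<l_i}D^iF(t,\eta)[e_{l_1},\dots,e_{l_i}]+O(\rho^{N+1}).$$

Replacing $t$ by $\theta$ in the sum changes it by $O(\rho|t-\theta|)$. By properties 2 and 3, each nonzero partial derivative of $F(\theta,\cdot)$ at $\eta$ involves at least two mean coordinates or at least $k$ covariance coordinates. So (B.1) and property 1 give

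$$|EY_Q-\theta|\lesssim\rho|\hat\theta_{j-1}-\theta|+\delta^{k\alpha}+\delta^{2\gamma}+\rho^{N+1}\quad\text{on }\mathcal E.$$

Off $\mathcal E$, the left side is bounded.

Now remove the conditioning on the earlier rounds, and put $A_j=\sup_u\|\hat\theta_j(u)-\theta(u)\|_{L^2}$. The properties of $W_Q$ and Minkowski's inequality yield

$$A_j\lesssim h^\beta+(nh^q)^{-1/2}+\delta^{k\alpha}+\delta^{2\gamma}+n^{-1/2}+\rho A_{j-1}.$$

Since $A_0$ is bounded and $\rho^N\le n^{-1/2}$, we obtain $A_N\lesssim n^{-\beta_*}+n^{-k\alpha/q}+n^{-2\gamma/q}$. If $\kappa=\infty$, the middle term is at most $n^{-1/2}$. This proves the upper bounds in Theorems 1 and 2. ∎

### C. The lower bounds

We use Le Cam's bound (Tsybakov (2009, Chap. 2)). Suppose that $\theta(u_0)$ is constant under each of two priors, and that the two values differ by $\tau$. If the squared Hellinger distance $\mathsf H^2$ between the two laws of the data is at most one, then $R_n\gtrsim\tau$.

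Choose $S_0$ in the interior of $K$, and also in $O_{\kappa+1}$ if $\kappa<\infty$. We use two families of normal densities $\varphi(x;t,y)$, indexed by $(t,y)$ near the origin of $\mathbb R\times\mathbb R^d$. In both, the feature equals $g(S_0)+t$. In this appendix, $k$ and $s$ are specified by the family.

* *Family I*, for $\kappa<\infty$. The mean is zero, and the covariance matrix has coordinates $(t,y)$ in a chart centered at $S_0$. Put $(k,s)=(\kappa,\alpha)$.
* *Family II.* Choose $z$ with $z^\top G(S_0)z\ne0$. The mean is $yz$, and the covariance matrix is $S_0+\sigma(t)zz^\top$, with $\sigma(t)$ determined by the value of the feature. Put $(k,s)=(2,\gamma)$.

By Lemma 2 for Family I, and by the heat equation for Family II,

$$\partial_t\varphi=\sum_{1\le|\mu|\le k}d_\mu(t,y)\,\partial_y^\mu\varphi.\tag{C.1}$$

Fix a large integer $N_1>k$. There are multiples $\varphi_-$ and $\varphi_+$ of normal densities, with $\int\varphi_+^2/\varphi_-<\infty$, that have the following property on a small neighborhood of the origin. We have $\varphi\ge\varphi_-$, while $\varphi$ and its $(t,y)$-derivatives up to order $N_1$ are bounded in modulus by $\varphi_+$.

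**Lemma 3.** *Let $\xi$ be uniform on $[-1,1]^d$. There is $c_0>0$ such that, for small $\varepsilon$ and $|t|\le c_0\varepsilon^k$, some probability density $\pi_t\le2$ with respect to the law of $\xi$ satisfies*

$$\big|E\varphi(x;t,\varepsilon\xi)-E\pi_t(\xi)\varphi(x;0,\varepsilon\xi)\big|\lesssim\varepsilon^{N_1}\varphi_+(x),\tag{C.2}$$

$$\varepsilon^{|\nu|}\,\big|E\{\pi_t(\xi)-1\}\xi^\nu\big|\lesssim|t|\qquad(|\nu|<k).\tag{C.3}$$

*Proof.* Iterating (C.1) gives, for $j\ge1$,

$$\partial_t^j\partial_y^\mu\varphi(x;0,0)=\sum_{1\le|\nu|\le kj+|\mu|}c_{j\mu\nu}\,\partial_y^\nu\varphi(x;0,0),$$

with constants that do not depend on $x$. Expand $\varphi$ at the origin, and keep the terms with $kj+|\mu|<N_1$. This gives

$$E\varphi(x;t,\varepsilon\xi)=\sum_{|\nu|<N_1}\frac{\varepsilon^{|\nu|}}{\nu!}(E\xi^\nu+\Lambda_\nu)\,\partial_y^\nu\varphi(x;0,0)+O\{\varepsilon^{N_1}\varphi_+(x)\}.$$

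Here $\Lambda_0=0$. Every other $\Lambda_\nu$ is a fixed linear combination of terms $t^j\varepsilon^{|\mu|-|\nu|}$ with $j\ge1$ and $|\nu|\le kj+|\mu|$. Thus $|\Lambda_\nu|\lesssim|t|\varepsilon^{-\min(k,|\nu|)}\lesssim c_0$.

Let $\{p_\nu\}$ be the basis of the polynomials of degree less than $N_1$ that is dual to the monomials under the law of $\xi$. Put $\pi_t=1+\sum_\nu\Lambda_\nu p_\nu$. For small $c_0$, this is a density bounded by 2, with moments $E\xi^\nu+\Lambda_\nu$. Both claims follow. ∎

*The priors.* Partition $[0,1]^q$ into cells $Q$ of side $\delta$, with centers $u_Q$. The scales $\delta$ and $h$ are chosen afresh below. For $\lambda\le1/4$, let $w_Q$ be smooth and supported inside $Q$, with $0\le w_Q\le1$. Choose it equal to one outside a boundary layer of width $\lambda\delta$, with $j$th derivatives of order $(\lambda\delta)^{-j}$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le\chi(0)=1$. For a small constant $c_1$, impose

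$$\tau=c_0\varepsilon^k=c_1h^\beta,\qquad\varepsilon\le c_1(\lambda\delta)^s,\tag{C.4}$$

and put

$$t(u)=\tau\chi\{(u-u_0)/h\},\qquad y(u)=\varepsilon\sum_Q\xi_Qw_Q(u).$$

Under the first prior, the parameter at $u$ is $(t(u),y(u))$, and the $\xi_Q$ are independent and uniform. Under the second, it is $(0,y(u))$, and the $\xi_Q$ are independent with densities $\pi_{t(u_Q)}$.

By (C.4), the Hölder norms of $t$ of orders $\alpha$ and $\beta$ are $O(c_1)$, and so is the norm of $y$ of order $s$. By the chain rule, both priors satisfy (C1) and (C2) when $c_1$ is small. The two values of $\theta(u_0)$ differ by $\tau$.

*One cell.* Given the design, the cells are independent under both priors. Suppose that $Q$ contains $n_Q$ design points $v_l$. Replacing each $t(v_l)$ by zero changes the first mixture density by $O\{\tau n_Q\prod_l\varphi_+(x_l)\}$. Up to sign, the remaining difference between the mixtures is

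$$E\Big[\{\pi_{t(u_Q)}(\xi)-1\}\prod_l\varphi\{x_l;0,\varepsilon\xi w_Q(v_l)\}\Big].$$

Expand the product in $\varepsilon\xi$ to degree $k-1$. By (C.3) and $\varepsilon^k\lesssim\tau$, this difference is $O\{\tau n_Q^k\prod_l\varphi_+(x_l)\}$. Both mixtures are at least $\prod_l\varphi_-(x_l)$. Bounding the squared Hellinger distance by the chi-squared divergence gives, for a constant $C_1$,

$$\mathsf H_Q^2\le\tau^2C_1^{n_Q}.\tag{C.5}$$

If $n_Q=1$ and $w_Q(v_1)=1$, then (C.2) gives the better bound

$$\mathsf H_Q^2\lesssim|t(v_1)-t(u_Q)|^2+\varepsilon^{2N_1}.\tag{C.6}$$

Cells on which $t$ vanishes contribute nothing. For the whole sample, $\mathsf H^2\le E\sum_Q\mathsf H_Q^2$.

*Grid design.* Take $\delta=n^{-1/q}$, $\lambda=1/4$ and $\varepsilon=c_1(\lambda\delta)^s$. Each cell has one design point, at its center. By (C.6), $\mathsf H^2\lesssim n\varepsilon^{2N_1}$, which tends to zero for large $N_1$. Hence $R_n\gtrsim\tau\asymp n^{-ks/q}$. The two families give the second and third terms of (2.4).

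*Random design.* Suppose that (2.5) fails, so that $ks/q<\beta_*$ for one of the families. Take

$$\lambda=n^{-\zeta'},\qquad n\delta^q\asymp\lambda,\qquad\tau=n^{-\beta_*+\zeta}.$$

The inequality in (C.4) holds for large $n$ if $\zeta+\zeta'ks(1+1/q)<\beta_*-ks/q$. Also $\delta/h\lesssim n^{-1/q+1/(2\beta+q)}$, so $O(nh^q/\lambda)$ cells meet the support of $t$.

For each cell, $E[C_1^{n_Q};n_Q\ge2]\lesssim\lambda^2$. The probability that it contains a design point is $O(\lambda)$, and the probability that its boundary layer does is $O(\lambda^2)$. Therefore (C.5) and (C.6) give

$$\mathsf H^2\lesssim nh^q\tau^2(\lambda+\delta^2/h^2)+n\varepsilon^{2N_1}.$$

Here $nh^q\tau^2\asymp n^{\zeta/\beta_*}$. Choose $\zeta'$ small, then $\zeta$ sufficiently smaller, and then $N_1$ large. The bound tends to zero, and so $R_n\gtrsim n^{-\beta_*+\zeta}$.

*The first term.* For either design, use Family II with $y\equiv0$, $h=n^{-1/(2\beta+q)}$ and $\tau=c_1h^\beta$. Then $\mathsf H^2\lesssim nh^q\tau^2=c_1^2$, and $R_n\gtrsim n^{-\beta_*}$. This completes the proofs of Theorems 1 and 2. ∎

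### D. Proof of Theorem 3

Fix $S$, put $t=g-g(S)$, and let $\mathcal M=\{t=0\}$. All constructions are local. Steps 2–5 assume $r\ge2$.

**Step 1. A necessary condition.** Let $F=E_\Sigma\psi$ for a $k$-score at $S$. In a chart, $F=F(0,y)+tA$, where $A$ is smooth, $A(S)=1$, and $F(0,y)$ vanishes to order $k$ at $S$. Since $\mathcal RF=0$, (A.1) gives

$$\mathcal Rg+G\wedge\nabla\log A=O(|\Sigma-S|^{k-2})\quad\text{on }\mathcal M.\tag{D.1}$$

Thus a 3-score gives a solution of (2.6) at $S$. Conversely, if $B$ solves (2.6) at $S$, Lemma 1 applied to $t(1+\langle B,\Sigma-S\rangle)$ gives a 3-score.

**Step 2. The kernel $\mathcal K$ of $B\mapsto G\wedge B$.** Use an eigenbasis of $G$, with eigenvalues $G_i$ and the nonzero ones first. Up to symmetry, the components of $G\wedge B$ that can be nonzero are $G_iB_{jj}+G_jB_{ii}$ and $G_iB_{jl}$, with $i,j,l$ distinct.

If $r\ge3$, these vanish only for $B=0$. If $r=2$, they vanish exactly when $B$ is supported on the leading $2\times2$ block and $G_1B_{22}+G_2B_{11}=0$. In both cases,

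$$\mathcal D^\perp=\mathcal K\oplus\mathbb RG.\tag{D.2}$$

The map $B\mapsto G\wedge B$ has constant rank on $O'$, so the set of points of $O'$ where (2.6) has no solution is open. Step 1 now proves (b).

In case (c), we can choose $B$ smoothly on $O'$, and $\kappa\ge3$ by Step 1. By (D.2), the restriction of $\omega$ to $\mathcal D$ does not depend on this choice.

**Step 3. Integrability of $\mathcal D$.** If $r\ge3$, the leaves are the level sets. Let $r=2$, and write $g''$ for the Hessian form. Since $G$ has constant rank, we may differentiate $Gw=0$ along a smooth section $w$ of $\ker G$. This shows that

$$g''(\,\cdot\,,z\odot w)=0\qquad(z,w\in\ker G).$$

Evaluate (2.6) at $(e,w;a,z)$, with $a$ and $e$ arbitrary. We obtain

$$g''(e\odot z,\,a\odot w)=G(e,a)B(z,w)=2B\{(e\odot z)Ga,\,w\}.$$

The matrices $e\odot z$ span $\mathcal D$. Hence $g''(\Delta,a\odot w)=2B(\Delta Ga,w)$ for all $\Delta\in\mathcal D$.

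Let $\Delta$ and $\Delta'$ be vector fields in $\mathcal D$, so that $\Delta'Ga\in\ker G$. Differentiating $a^\top G\Delta'Ga=0$ along $\Delta$ gives

$$a^\top G(\partial_\Delta\Delta')Ga=-2g''(\Delta,\,a\odot\Delta'Ga)=-4B(\Delta Ga,\Delta'Ga).$$

The right side is symmetric in $\Delta$ and $\Delta'$. So the Lie bracket $\partial_\Delta\Delta'-\partial_{\Delta'}\Delta$ lies in $\mathcal D$, and Frobenius' theorem applies.

**Step 4. If $\omega$ is not closed, then $\kappa=3$.** Suppose that $S\in O'$ has a 4-score. By (D.1) and the constant rank, $\nabla\log A-B$ is within $O(|\Sigma-S|^2)$ of $\mathcal K$ on $\mathcal M$. Thus $\omega=d\log A+O(|\Sigma-S|^2)$ on the leaf through $S$, and the leafwise derivative $d\omega$ vanishes at $S$. If $d\omega$ is nonzero somewhere, 4-scores therefore fail to exist on an open set.

**Step 5. If $\omega$ is closed, then $\kappa=\infty$.** Let $S\in O'$. The Poincaré lemma, applied along the leaves, gives a smooth $A>0$ on $\mathcal M$ with $A(S)=1$ and $d\log A=\omega$ on $\mathcal D$. Extend $A$ off $\mathcal M$. By (D.2), $\nabla\log A-B\in\mathcal K+\vartheta G$ on $\mathcal M$, for a smooth function $\vartheta$. Then $F_1=tAe^{-\vartheta t}$ satisfies $\mathcal RF_1=0$ on $\mathcal M$.

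Suppose inductively that $F_j$ vanishes on $\mathcal M$, that $\nabla F_j(S)=G(S)$, and that $\mathcal RF_j=t^jW$ with $W$ smooth and $j\ge1$. Every smooth $F$ satisfies

$$\partial_{ae}\mathcal RF(a,b;c,d)+\partial_{ac}\mathcal RF(a,b;d,e)+\partial_{ad}\mathcal RF(a,b;e,c)=0,$$

because the operator on the left is a $3\times3$ determinant with two equal rows. Apply this to $F_j$, divide by $jt^{j-1}$, and let $t\to0$. On $\mathcal M$, the exterior product of the one-form $G(a,\cdot)$ with the two-form $W(a,b;\cdot,\cdot)$ is then zero. By antisymmetry in $(a,b)$, the same holds for $G(b,\cdot)$. So, whenever $Ga$ and $Gb$ are linearly independent,

$$W(a,b;\cdot,\cdot)=\ell(a,b)\,(G\wedge G)(a,b;\cdot,\cdot)$$

for a scalar $\ell(a,b)$.

Fix $c$ and $d$ with $Gc$ and $Gd$ independent. Exchanging the pairs shows that $\ell(a,b)=\ell(c,d)$ whenever $(G\wedge G)(a,b;c,d)\ne0$. This holds for a dense set of $(a,b)$. Hence $W=\ell\,G\wedge G$ on $\mathcal M$, for a smooth scalar function $\ell$. Extend $\ell$ off $\mathcal M$, and put

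$$F_{j+1}=F_j-\frac{2\ell\,t^{j+2}}{(j+1)(j+2)}.$$

By (A.1), $\mathcal RF_{j+1}=t^j(W-\ell\,G\wedge G)+O(t^{j+1})=O(t^{j+1})$. This completes the induction. Lemma 1 now gives scores of every order at $S$, and (c) is proved.

**Step 6. Rank one.** Suppose that $r=1$ and $\kappa<\infty$, and work in $O'\cap O_{\kappa+1}$. After relabeling the variables, $G=\sigma zz^\top$ locally, with $\sigma\ne0$ and $z_1=1$. The tangent space of $\mathcal M$ is $\{\Delta:z^\top\Delta z=0\}$.

Pass to an open piece of $\mathcal M$ on which $\Sigma\mapsto z$ has constant rank $j$, and take $S$ in that piece. There $z=V\{s(\Sigma)\}$, where $s$ is a submersion into $\mathbb R^j$ with connected fibers and $V$ is an immersion. The function $z^\top\Sigma z$ has zero derivative along the fibers, so it equals $f\{s(\Sigma)\}$ for a smooth $f$. Define

$$\Phi(\Sigma,s)=V(s)^\top\Sigma V(s)-f(s).$$

Differentiating $\Phi\{\Sigma,s(\Sigma)\}=0$ along $\mathcal M$ shows that $\Phi_s\{\Sigma,s(\Sigma)\}=0$. Differentiating again gives

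$$\Phi_{ss}\,ds(\Delta)=-2V_s^\top\Delta z.$$

As $\Delta$ ranges over the tangent space, $\Delta z$ ranges over $z^\perp$. The columns of $V_s$ are independent modulo $z$, because their first coordinates vanish. So the right side ranges over $\mathbb R^j$, and $\Phi_{ss}$ is invertible.

Let $\chi$ be a smooth cutoff with small support and $\chi\{s(S)\}=1$. The function

$$I_\lambda(\Sigma)=\int e^{i\lambda\Phi(\Sigma,s)}\chi(s)\,ds$$

is a superposition of functions of $V(s)^\top\Sigma V(s)$, so its real and imaginary parts are estimable. If $j=0$, there is no integration.

For a nondegenerate quadratic form $P$ on $\mathbb R^j$ and a smooth compactly supported $A$, the stationary phase formula states that

$$\int e^{i\lambda P}A=\lambda^{-j/2}\{C_PA(0)+O(\lambda^{-1})\},\qquad C_P\ne0;$$

see Hörmander (1990, Sec. 7.7). By the Morse lemma with parameters, $I_\lambda$ has this form on $\mathcal M$ near $S$, with $P$ fixed and $A$ depending smoothly on $y$. Hence $\partial_y^\mu I_\lambda(S)=O(\lambda^{-j/2})$ for every $\mu$.

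On the other hand, $\partial_t\Phi=z^\top(\partial_t\Sigma)z=1/\sigma$ at the critical point. Therefore $|\partial_tI_\lambda(S)|\asymp\lambda^{1-j/2}$. As $\lambda\to\infty$, this contradicts (A.2), and (a) follows. ∎

### E. Proof of Theorem 4

**(a)** The case $p=1$ is immediate. Let $p=2$, and consider the linear forms $\Delta\mapsto z^\top\Delta z$ on the tangent plane $G(S)^\perp$. A two-dimensional subspace of $\mathbb S$ contains at most two lines spanned by rank-one matrices. So infinitely many of these forms are pairwise nonproportional, and their $j$th powers span all forms of degree $j$ on the plane.

The estimable polynomials $\{z^\top(\Sigma-S)z\}^j$ can therefore be used to prescribe the derivatives along the level set, one degree at a time. The polynomial $\langle G(S),\Sigma-S\rangle$ prescribes $\partial_tF(S)$. Thus the system in Lemma 2 has full row rank at every $S$, and smooth $k$-scores exist on all of $O$ for every $k$.

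For general $p$, let $\psi_0$ be a $k$-score for $g_0$ at $S_{I\cdot J}$, and put

$$F(\Sigma)=(\det S_{JJ}/\det\Sigma_{JJ})^{1/2}\,E_{\Sigma_{I\cdot J}}\psi_0.$$

Up to a constant factor, $F$ is the integral of $\psi_0(x_I)$ against the density of $(X_I,X_J)$ at $(x_I,0)$. It is therefore estimable. It also satisfies (2.1), so Lemma 1 gives smooth $k$-scores. The same integral shows that

$$(\det\Sigma_{JJ})^{-1/2}\quad\text{and}\quad(\det\Sigma_{JJ})^{-1/2}\,\Sigma_{i\cdot J}\quad\text{are estimable.}\tag{E.1}$$

For the determinant, use a multiple of $(\det\Sigma)^{-1/2}-(\det S)^{-1/2}$.

Now let $g$ be a simple eigenvalue. Choose $i$ such that the $i$th coordinate of its eigenvector at $S$ is nonzero, and let $J$ consist of the other indices. For $A=\Sigma-g(S)I_p$, the block $A_{JJ}$ is invertible near $S$. Put

$$F=|\det A_{JJ}|^{-1/2}A_{i\cdot J}.$$

The components of $|\det A_{JJ}|^{1/2}\mathcal RF$ are rational functions of $A$. By (E.1), they vanish for positive definite $A$, and hence identically. Since $A_{i\cdot J}=\det A/\det A_{JJ}$, the function $F$ is $g-g(S)$ times a nonvanishing factor. After normalization, Lemma 1 gives smooth local families of scores. A partition of unity joins them.

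**(b)** Let $J=\{2,\dots,p\}$. The level set through $S$ is the zero set of $f=\Sigma_{1\cdot J}-\vartheta\Sigma_{11}$, where $\vartheta=1-R^2(S)>0$. The existence of a score depends only on this set, so we may apply Step 1 of Appendix D to $f$.

Put $z=(1,-S_{1J}S_{JJ}^{-1})^\top$, and let $C$ be $S_{JJ}^{-1}$ bordered by zeros. By (E.1) and (A.1), at $S$,

$$\nabla f=zz^\top-\vartheta e_1e_1^\top,\qquad\mathcal Rf=\tfrac12\,zz^\top\wedge C.$$

The vectors $z$ and $e_1$ are independent, because $R^2>0$. Take $w\ne0$ orthogonal to both. Evaluating (2.6) at $(x,w;x,w)$ would give

$$\tfrac12(z^\top x)^2C(w,w)+\{(z^\top x)^2-\vartheta x_1^2\}B(w,w)=0\quad\text{for all }x.$$

This forces $B(w,w)=C(w,w)=0$, whereas $C(w,w)>0$. So no point has a 3-score.

**(c)** For $g=\frac12\mathrm{tr}\,\Sigma^2$, we have $G=\Sigma$ and $\mathcal Rg=-\frac14I_p\wedge I_p$. In an eigenbasis, (2.6) requires $\lambda_iB_{jj}+\lambda_jB_{ii}=1/2$ for $i\ne j$.

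Let $p\ge4$. Divide by $\lambda_i\lambda_j$, and compare the sum over the pairs $\{1,2\},\{3,4\}$ with the sum over $\{1,3\},\{2,4\}$. This gives $(\lambda_1^{-1}-\lambda_4^{-1})(\lambda_2^{-1}-\lambda_3^{-1})=0$, which fails for distinct eigenvalues. Hence $\kappa=2$.

Let $p=3$, and write $T_j=\mathrm{tr}\,\Sigma^j$. Then $B=(T_1\Sigma-2\Sigma^2)/(4\det\Sigma)$ solves (2.6) everywhere, and Step 1 gives smooth 3-scores. On a level set, $dT_2=0$, so Newton's identities give

$$\omega=-\frac{dT_3}{6\det\Sigma},\qquad dT_3=3\,d\det\Sigma+\tfrac32(T_2-T_1^2)\,dT_1.$$

We have $T_2<T_1^2$. At distinct eigenvalues, the differentials of $T_1$, $T_2$ and $\det\Sigma$ are independent. So $d\omega\ne0$ there, and $\kappa=3$.

**(d)** Write $A_s=(\Sigma+sI_p)^{-1}$ and $a_s=A_se_1$. Then $g=\int_0^\infty\{(1+s)^{-1}-e_1^\top A_se_1\}\,ds$. The function $(\det\Sigma)^{-1/2}(\Sigma^{-1})_{11}$ is a multiple of $\partial_{x_1}^2\varphi_\Sigma(0)$, so it is estimable. By (A.1),

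$$G=\int_0^\infty a_sa_s^\top\,ds,\qquad\mathcal Rg=\frac12\int_0^\infty a_sa_s^\top\wedge A_s\,ds.$$

Take $\Sigma=I_p-\varepsilon T$, where $T_{ij}=1$ if $|i-j|=1$ and $T_{ij}=0$ otherwise. With $w=1/(1+s)$, we have $(A_s)_{ij}=w(\varepsilon w)^{|i-j|}\{1+O(\varepsilon)\}$, uniformly in $s$. Put $P=\mathrm{diag}(\varepsilon^{1-i})$ and $z=(1,w,\dots,w^{p-1})^\top$. As $\varepsilon\to0$,

$$Pa_s\to wz,\qquad\varepsilon^{2p-2}PA_sP\to w\,e_pe_p^\top.$$

Let $\Gamma_j=\int_0^1w^jzz^\top dw$. Then $PGP\to\Gamma_0$, which is positive definite. So $G$ is invertible for small $\varepsilon$.

Suppose that (2.6) were solvable along a sequence $\varepsilon\to0$. Transform its four arguments by $P$, and multiply by $\varepsilon^{2p-2}$. Since $B\mapsto\Gamma_0\wedge B$ is injective, the rescaled solutions converge, and we obtain

$$\Gamma_1\wedge e_pe_p^\top=\Gamma_0\wedge B$$

for some $B$. The left side vanishes on $e_p^\perp$, which has dimension at least three. By Step 2 of Appendix D, the form $B$ vanishes on $e_p^\perp$.

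Now evaluate at $(x,b;x,b)$, with $x\in e_p^\perp$ and $b=\Gamma_0^{-1}e_p$. This gives $\Gamma_1(x,x)b_p^2=\Gamma_0(x,x)B(b,b)$, where $b_p>0$. But the ratio $\Gamma_1(x,x)/\Gamma_0(x,x)$ equals $1/2$ at $e_1$ and $3/4$ at $e_2$, a contradiction. Theorem 3(b) gives $\kappa=2$. ∎
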